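# Best-Case Sample Size Requirements For Wide Multilayer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free theory calls for far more training samples than practitioners use, and it has long been hoped that knowledge of the data distribution would remove the excess. We determine how much it can remove. We consider fully connected sigmoid or ReLU classifiers with $d$ unrestricted weights and at least two hidden layers, in the limit where all hidden widths grow and a vanishing share of the weights is attached to the inputs. As $\epsilon\to0$, every atomless input distribution, with any labeling rule, requires at least $(1-o(1))d/\epsilon^2$ samples for training error to be uniformly within $\epsilon$ of true error. Under a suitable smooth input density $(1+o(1))d/\epsilon^2$ samples suffice, however large the VC dimension.

Above this threshold we find the exact exponential rate of the least possible exceedance probability. For noiseless labels from a worst-case teacher net, the most favorable input distributions give expected error $\epsilon$ at sample size asymptotic to $d/(2\epsilon)$ for the best learning rule, and $(d/2\epsilon)\log(1/\epsilon)$ for the worst net that fits the data. All these results come from a two-sided comparison between networks and step functions on a line.

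## 1 Introduction

### 1.1 Background

Training error can be trusted if it is close to true error for all nets of an architecture at once. Turmon and Fine [19] call this *reliable generalization*. Vapnik–Chervonenkis (VC) theory gives the sample size needed under the least favorable distribution, and its answer is far above what experience suggests. Turmon and Fine proposed to recover the difference by keeping the actual distribution in the analysis. Using the Poisson clumping heuristic [1], they reached estimates of order $d/\epsilon^2$, in which the number of weights $d$ replaces the VC dimension $v$ and the constant depends on the data.

This leaves two questions. It is now known that $v$ can greatly exceed $d$, so in what sense is $d$ the right measure? And how small can a favorable distribution make the constant? We answer both, for wide multilayer networks, by minimizing over distributions. The VC dimension governs the hardest distribution; we show that the number of weights governs the easiest, with constant exactly one.

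### 1.2 Problem Setup

A net is a function $\eta(x;w)\in\{-1,1\}$ of an input $x\in R^k$ and weights $w\in R^d$, biases included. The training set $\mathcal T=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d. from a law $P$, with $y\in\{-1,1\}$. We call $P$ *continuous* if its input marginal has no atoms. Nothing is assumed about the labels. Let $\mathcal E(w)=P(\eta(x;w)\ne y)$, let $\nu_{\mathcal T}(w)$ be the training error, and put

$$\Delta_n=\sup_{w\in R^d}|\nu_{\mathcal T}(w)-\mathcal E(w)|=\frac1{2n}\sup_w|Z(\eta(\cdot;w))|,\qquad Z(f)=\sum_{i=1}^n y_if(x_i)-nE\,yf(x).\tag{1}$$

The critical sample size $n_c(P,\epsilon)$ is the least $n_0$ such that $P(\Delta_n\ge\epsilon)\le1/2$ for all $n\ge n_0$.

An architecture is *tame* if $\{(x,w):\eta(x;w)=1\}$ is definable in an o-minimal expansion of the real field [6]. This covers every net built from arithmetic, comparisons, exponentials and logarithms [22]. Our upper bounds need only tameness.

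Our lower bounds concern fully connected nets with hidden widths $N_1,\dots,N_L$ and a thresholded affine output. The activation $\sigma$ is continuous and definable, has a nonzero derivative at some point, and is of one of two types:

- *step-like*: it has distinct finite limits at $\pm\infty$ (logistic, $\tanh$);
- *ramp-like*: $\sigma(\lambda z)/\lambda\to\max(z,0)$ locally uniformly as $\lambda\to\infty$ (ReLU, softplus).

A sequence of such architectures is *wide* if

$$L\ge2,\qquad \min_lN_l\to\infty,\qquad kN_1/d\to0.\tag{2}$$

Depth and input dimension may vary along the sequence. For layers of a common width $N$, the last condition says $k=o(NL)$.

Our main result, Theorem 1, says that for wide architectures and $\epsilon\to0$,

$$\inf_{P\text{ continuous}}n_c(P,\epsilon)=(1+o(1))\frac d{\epsilon^2}.\tag{3}$$

It also says that when $n\epsilon^2/d\to\alpha\in(0,\infty)$,

$$\inf_{P\text{ continuous}}P(\Delta_n\ge\epsilon)=e^{-d(I(\alpha)+o(1))},\qquad I(\alpha)=2\max_{z\ge0}\,(\alpha\tanh^2z-z\tanh z).\tag{4}$$

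Both statements remain true if the input law must have a smooth density.

## 2 Known Results

The distribution-free sample size has order $v/\epsilon^2$. Vapnik's inequality [21] gives the sufficient value $9.2v\epsilon^{-2}\log(8/\epsilon)$ quoted in [19]. Talagrand [17] removes the logarithm through a bound of the form

$$P(\Delta_n\ge\epsilon)\le K_1(K_2n\epsilon^2/v)^ve^{-2n\epsilon^2},\tag{5}$$

valid for large $n\epsilon^2/v$, with unspecified constants. With noiseless labels, order $(v/\epsilon)\log(1/\epsilon)$ samples suffice for every net that fits the data [4], and order $v/\epsilon$ for the best learning rule [8].

In these bounds $v$ cannot be replaced by $d$. For ReLU nets $v$ can have order $dL\log(d/L)$ [3]. For sigmoid nets it can have order $d^2$ [11], and the upper bound of [10] is $O(d^4)$. Nagarajan and Kolter [13] give particular distributions on which uniform convergence fails to explain generalization, whereas our lower bounds concern all continuous distributions.

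The closest work is on memorization. Huang [9] and Yun, Sra and Jadbabaie [23] fit a number of arbitrary points proportional to $d$, and Daubechies et al. [5] represent splines with order $d$ free knots. Such constructions already lead to lower bounds of order $d/\epsilon^2$. Section 3 refines their idea so that asymptotically no weight is wasted.

In the other direction, Sontag [16] shows for analytic definable nets that not all generic sets of $2d+2$ points can be shattered, and Siegel [15] gives a quantitative version. These results exclude some labelings of some finite sets, but they do not bound $\Delta_n$. Section 4 describes all the classifiers that a tame architecture produces on suitable inputs. Its Ramsey argument is a finite version of the model-theoretic connection between VC density and indiscernible sequences; see Guingona and Hill [7].

Our analysis of step functions uses the clipping recursion associated with truncated variation [12] and the renewal structure of Brownian extrema [14, 18]. We know of no earlier determination of (3) or (4).

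## 3 Step Functions Inside a Network

Assume $L\ge2$ and all $N_l\ge5$. Let $m_l$ be the largest even integer not exceeding $N_l-3$, and put

$$D=\sum_{l=1}^{L-1}m_lm_{l+1}.$$

Since $d=kN_1+\sum_{l<L}N_lN_{l+1}+\sum_lN_l+N_L+1$, wide architectures have $D/d\to1$.

**Lemma 1 (Free sign changes)** *Let $\theta_1<\dots<\theta_D$ and $g(s)=(-1)^{\#\{i:\theta_i<s\}}$. There is a finite set of knots, which can be chosen to avoid any given finite set, with the following property. For every $u\in R^k$ and every compact $\Gamma\subset R$ avoiding the knots and the $\theta_i$, some net equals $g(u^Tx)$ whenever $u^Tx\in\Gamma$.*

Proof. Write $s=u^Tx$. We first use ideal units of two kinds: the identity, and $\rho(z)$, which is $1_{z>0}$ in the step-like case and $\max(z,0)$ in the ramp-like case.

Divide the thresholds into $L-1$ consecutive groups, group $l$ consisting of $m_l$ consecutive blocks of $m_{l+1}$ thresholds. Choose knots $b_{l,i}$, for $1\le l\le L$ and $0\le i\le m_l$, increasing in lexicographic order, so that block $i$ of group $l$ lies in $(b_{l,i-1},b_{l,i})$.

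Layer $l$ contains an identity unit carrying $s$, an identity unit used as an accumulator, a gate $h_{l,0}=\rho(s-b_{l,0})$, and units $h_{l,j}=\rho(a_{l,j}(s))$ for $1\le j\le m_l$. We arrange that

$$h_{l,j}\text{ is a positive multiple of }\rho(s-b_{l,j})\text{ on }s>b_{l,0}.\tag{6}$$

Start with $a_{1,j}=s-b_{1,j}$. Given (6), we can choose $a_{l+1,j}$, an affine function of layer $l$, as follows on $s>b_{l,0}$.

- In the step-like case it equals $s-\theta$ on $(b_{l,i-1},b_{l,i})$, where $\theta$ is the $j$th threshold of block $i$. Beyond $b_{l,m_l}$ it equals $s-b_{l+1,j}$.
- In the ramp-like case it is continuous and piecewise linear with breakpoints $b_{l,i}$, and is negative at $b_{l,0}$. Its zero in $(b_{l,i-1},b_{l,i})$ is the $j$th threshold of block $i$, counted from the left for odd $i$ and from the right for even $i$. Its last zero is $b_{l+1,j}$. These conditions determine the pieces successively. The last piece is increasing because $m_l$ is even.

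In either case (6) holds for layer $l+1$. Away from the knot, $\rho(b_{l,0}-s)$ is an affine function of $s$ and $h_{l,0}$. Subtracting a large multiple of it makes $a_{l+1,j}$ negative on $\Gamma\cap(-\infty,b_{l,0})$ without changing it to the right.

Order the nonlinear units by layer, and within a layer as $h_{l,1},\dots,h_{l,m_l},h_{l,0}$. Give $h_{l,j}$ the sign $(-1)^j$, and put a constant unit with sign $+$ before them all. We claim that at each $s\in\Gamma$ the last nonzero unit has sign $g(s)$.

For $s<b_{1,0}$ that unit is the constant, and for $s>b_{L,0}$ it is the last gate. Both are correct. For $b_{l,0}<s<b_{l+1,0}$, the gate $h_{l,0}$ is on, and the only later units that are on are $h_{l+1,1},\dots,h_{l+1,p}$. Here $p$ counts the thresholds of the current block on one side of $s$, and $p=0$ beyond the last block. All blocks have even size, so $(-1)^p=g(s)$.

On $\Gamma$ the inputs to the nonlinear units are bounded and bounded away from zero. A signed sum of the units with sufficiently fast growing coefficients therefore has sign $g$ and is bounded away from zero. The accumulators carry this sum to the output.

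Finally, both ideal units are limits of functions $A\sigma(Bz+C)+C'$, uniformly on compact sets (avoiding zero, in the case of $\rho$). For the identity this uses the point of nonzero derivative. The affine maps are absorbed in the weights. By induction on layers the output converges uniformly on $\Gamma$, so it eventually has the required sign. ∎

If $P$ is continuous, Fubini's theorem applied to two independent inputs shows that $u^Tx$ has no atoms for almost every $u$. Fix such a $u$, and let $t(x)$ be the distribution function of $u^Tx$ evaluated at $u^Tx$. Then $t(x)$ is uniform on $[0,1]$. Unused thresholds can be placed far to the right and the output can be negated, so Lemma 1 yields the following property.

**(S)** *Let $g:[0,1]\to\{-1,1\}$ be a step function with at most $D$ sign changes, none at a sample point. There are nets that agree with $g(t(x))$ on the sample and outside sets of arbitrarily small probability.*

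## 4 A Distribution That Sees Only Step Functions

Now fix any tame architecture. Constants in this section may depend on it. We use two facts about o-minimal structures.

- For a definable relation $\mathcal R(z,w)$ with $w\in R^d$, the sets $\{z:\mathcal R(z,w)\}$ cut out $O(m^d)$ subsets of any $m$ points [2, Theorem 1.1]. In particular $v<\infty$.
- The members of a definable family have a uniformly bounded number of connected components [6].

The *state* of a closed axis-parallel cube under a net is the set of values the net takes on it. The cube is *mixed* if both values occur. Applying the first fact with $z$ a pair (cube, sign), we see that any $m$ cubes have at most $Cm^d$ lists of states.

**Lemma 2 (Few mixed cubes)** *There are arbitrarily large finite families of disjoint closed cubes in which no net has more than $kd$ mixed cubes.*

Proof. Divide $[0,1]^k$ into $q^k$ grid cubes. We first show that a net has $O(q^{k-1})$ mixed ones. In a mixed cube take a face of least dimension $j\ge1$ on which the net is not constant. It lies in one of $O(q^{k-j})$ grid flats of dimension $j$, and in each flat the two level sets of the net have boundedly many components.

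If $j=1$, the face contains an endpoint of a component. If $j\ge2$, the net is constant on each proper face and hence on the connected relative boundary, so the relative interior contains an entire component. Each flat thus contributes $O(1)$ faces, and each face belongs to at most $2^k$ cubes. This proves the bound.

Choose any fixed number of grid cubes independently and uniformly. There are $O(q^{kd})$ lists of states on the grid. The probability that some net is mixed on $kd+1$ specified choices is therefore $O(q^{kd}q^{-(kd+1)})=O(1/q)$. The probability that two choices intersect also tends to zero. A union bound finishes the proof for large $q$. ∎

**Lemma 3 (Reduction to a line)** *For every $M$ there are disjoint cubes $Q_1,\dots,Q_M$ with the following property. For each $w$ there is $g_w\in\{-1,1\}^M$ with at most $d$ sign changes such that $\eta(\cdot;w)\equiv g_w(i)$ on $Q_i$ for all but at most $d$ indices $i$.*

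Proof. Order a large family of cubes from Lemma 2. A *word* on a subfamily is a sequence obtained by fixing a net and choosing one sign from the state of each cube. Any $m$ cubes carry at most $2^{kd}Cm^d$ words. Fix $m$ so large that

$$\binom{m-d-2}{d+1}>2^{kd}Cm^d.\tag{7}$$

Color each $m$-element subfamily by its set of words. By Ramsey's theorem, if the original family is large enough, there are $M+2m(M+1)$ cubes all of whose $m$-element subfamilies have the same color. Among them select $Q_1,\dots,Q_M$ so that each of the $M+1$ gaps, including the two ends, contains $2m$ cubes.

Fix $w$. For $0\le i\le M$, choose a sign $a_i$ that belongs to the states of at least $m$ cubes in gap $i$. Call $i\in\{1,\dots,M\}$ *inactive* if $a_{i-1}=a_i$ and the net is identically $a_i$ on $Q_i$, and *active* otherwise. It suffices to show that at most $d$ indices are active, since we can then take $g_w(i)=a_i$.

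Suppose not, and let $i_1<\dots<i_{d+1}$ be the first active indices. Put $c_0=a_{i_1-1}$ and $c_j=a_{i_j}$. The sign $a_i$ does not change across inactive indices, so $a_{i_j-1}=c_{j-1}$. If $c_{j-1}\ne c_j$, let $e_j$ be the empty word. Otherwise let $e_j$ be the single letter $-c_j$, which then belongs to the state of $Q_{i_j}$. Writing powers for repetition, every sequence of total length $m$ of the form

$$c_0^{\ell_0}\,e_1\,c_1^{\ell_1}\cdots e_{d+1}\,c_{d+1}^{\ell_{d+1}},\qquad \ell_j\ge1,$$

is a word on some $m$-element subfamily, and hence on all of them. The displayed nonempty blocks are the maximal runs of the word, so different choices of the $\ell_j$ give different words. There are at least $\binom{m-d-2}{d+1}$ choices, contradicting (7). ∎

Let $\mu_M$ be an input law with a $C^\infty$ density that gives mass $1/M$ to each $Q_i$. We regard $g_w$ as a function of $x$, constant on each cube.

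**Lemma 4 (Exceptional cubes)** *If $M$ is large enough, then for every $n$ and every $P$ with input law $\mu_M$, with probability at least $1-e^{-d^2}$,*

$$\sup_w|Z(\eta(\cdot;w))-Z(g_w)|\le2d+\sqrt n.$$

Proof. Suppose $n\le M^{1/4}$. With probability at least $1-M^{-1/2}$ no two sample points share a cube. The difference is then at most $2d+2nd/M\le2d+1$.

Suppose $n>M^{1/4}$. Let $\chi_i$ be the supremum of $|Z((\eta(\cdot;w)\pm1)1_{Q_i})|$ over $w$ and both signs. For a bounded VC class, the supremum of the centered sums over $m$ i.i.d. points has fourth moment at most $Cm^2$, uniformly in their law [20, Theorem 2.14.1]. Apply this conditionally on the number $m$ of sample points in $Q_i$. The change of centering costs at most $2|m-n/M|$, so the binomial moments give

$$E\chi_i^4\le C'\,(n/M+n^2/M^2).$$

Hence $P(\max_i\chi_i>\sqrt n/d)\le C'd^4(1/n+1/M)$, which tends to zero with $M$ uniformly in this range of $n$. At most $d$ cubes contribute to the difference. ∎

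## 5 The Least Exceedance Probability

Sections 3 and 4 reduce the problem to step functions. We begin with the rate function in (4). The derivative of $2(\alpha\tanh^2z-z\tanh z)$ has the sign of $2\alpha-\cosh^2z-z\coth z$, and $\cosh^2z+z\coth z$ increases from $2$ to $\infty$. Thus $I(\alpha)=0$ for $\alpha\le1$, while for $\alpha>1$

$$I(\alpha)=\sinh^2z-z\tanh z>0,\qquad\text{where }2\alpha=\cosh^2z+z\coth z.\tag{8}$$

In particular $I$ is continuous.

**Lemma 5 (Brownian step functions)** *Let $B$ be Brownian motion, and let $V_m$ be the supremum of $\int_0^mg\,dB$ over $\pm1$-valued step functions with fewer than $m$ sign changes. For $\alpha<1$, $P(V_m>2\sqrt\alpha\,m)\to1$ as $m\to\infty$. For every $\alpha>0$,*

$$\liminf_{m\to\infty}\frac1m\log P(V_m>2\sqrt\alpha\,m)\ge-I(\alpha).$$

Proof. Fix $c>0$ and divide time into stages. An odd stage ends when $B$ falls $c$ below its maximum within the stage. An even stage ends when $B$ rises $c$ above its minimum within the stage. Let $T_i$ be the duration of stage $i$, and $H_i$ the distance of this extremum from the value at the start of the stage. By the strong Markov property and symmetry the pairs $(T_i,H_i)$ are i.i.d. Taylor's formula [18] states that

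$$Ee^{\lambda H-\kappa^2T/2}=\frac{\kappa}{\kappa\cosh\kappa c-\lambda\sinh\kappa c},\qquad\lambda<\kappa\coth\kappa c.\tag{9}$$

Let $j<m$. Start $g$ at $+1$, change its sign at the first $j-1$ extrema, and after the $j$th give it whichever sign makes the remaining integral nonnegative. This shows that

$$V_m\ge H_1+\dots+H_j+(j-1)c\quad\text{whenever }T_1+\dots+T_j\le m.\tag{10}$$

We use $j=\lfloor(1-\gamma)m\rfloor$ with $\gamma>0$ small. For $c=1$, (9) gives $ET=EH=1$, and the first assertion follows from the law of large numbers.

For $\alpha\ge1$, take $\alpha'>\alpha$ and let $z$ correspond to $\alpha'$ in (8). Put

$$\kappa^2=(\sinh2z+2z)\tanh z,\qquad c=2z/\kappa,\qquad\lambda=\kappa\tanh z.$$

Then (9) equals one, so $e^{\lambda H-\kappa^2T/2}$ is the density of a new law for $(T,H)$. Differentiating (9), its expectations satisfy

$$E'T=1,\qquad E'H+c=\frac{\sinh2z+2z}\kappa=2\sqrt{\alpha'},\qquad E'(\lambda H-\kappa^2T/2)=I(\alpha').$$

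Choose $\gamma$ with $(1-\gamma)\sqrt{\alpha'}>\sqrt\alpha$. Under the new product law, with probability tending to one, the durations sum to at most $m$, the lower bound in (10) exceeds $2\sqrt\alpha\,m$, and the log likelihood ratio is at most $mI(\alpha')$. Under the original law this event has probability at least $(1-o(1))e^{-mI(\alpha')}$. Let $\alpha'\downarrow\alpha$. ∎

To obtain independent increments from the training set, extend it to an infinite i.i.d. sequence and let $n'$ be an independent Poisson variable with mean $n$. Define $Z'$ as in (1), with the same centering but with the sum running to $n'$. Then

$$|Z'(f)-Z(f)|\le|n'-n|\quad\text{whenever }|f|\le1.\tag{11}$$

For disjoint input sets $A$, the variables $Z'(1_A)$ are independent and centered, with variances $nP(A)$ whatever the labeling rule.

**Theorem 1** *Let $d\to\infty$, $\epsilon\to0$ and $n\epsilon^2/d\to\alpha\in(0,\infty)$.*

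*(a) For wide architectures and any continuous laws $P$,*

$$\liminf\frac1d\log P(\Delta_n\ge\epsilon)\ge-I(\alpha).$$

*If $\alpha<1$, then $P(\Delta_n\ge\epsilon)\to1$.*

*(b) Every tame architecture has a $C^\infty$ input density, depending only on the architecture, such that for any labeling rules*

$$\limsup\frac1d\log P(\Delta_n\ge\epsilon)\le-I(\alpha),\qquad n_c(P,\epsilon)\le(1+o(1))\frac d{\epsilon^2}.$$

*Consequently (3) and (4) hold for wide architectures.*

Proof of (a). Fix $\alpha'>\alpha$ and $\gamma>0$. For $\xi\in R^K$, let $\phi(\xi)\ge0$ be the maximum of $\sum g_i\xi_i$ over sign vectors with fewer than $m$ changes. Put $A=\{\phi>2\sqrt{\alpha'}\,m\}$, and let $p$ be the probability of $A$ when the $\xi_i$ are independent $N(0,m/K)$. By Lemma 5 and continuity of Brownian paths, we can fix $m$ and then $K$ so that

$$p\ge e^{-m(I(\alpha')+\gamma)}.$$

Divide the range of $t(x)$ into $J=\lfloor D/m\rfloor$ equal blocks, and each block into $K$ equal bins. Put $\tau^2=n/(Jm)$, which tends to infinity. For a given block, let $\tau\xi_i=Z'(1_{\text{bin }i})$, and let $\tau\zeta$ be the centered number of Poisson sample points in the block. Each $\xi_i$ has variance $m/K$, and $\zeta$ has variance $m$. Uniformly over blocks and laws,

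$$P(\xi\in A)\to p,\qquad E[\zeta1_A(\xi)]\to0.\tag{12}$$

Indeed, from any sequence we can extract a subsequence along which the covariance of $(\xi,\zeta)$ converges. The vector is centered compound Poisson with jumps $O(1/\tau)$, so it converges to a centered Gaussian vector. The boundary of $A$ has limiting probability zero, $\zeta$ is uniformly integrable, and $A=-A$. This gives (12).

Condition on $\xi\in A$ in every block, an event of probability at least $(p-o(1))^J$. The blocks remain independent. Their variables $\zeta$ have conditional means $o(1)$ and bounded second moments. By Chebyshev's inequality, $n'-n=o(\tau J)=o(\sqrt{nd})$ with conditional probability tending to one.

Joining the maximizers of the blocks gives a step function $g$ with fewer than $Jm\le D$ changes and

$$Z'(g)>2\sqrt{\alpha'}\,mJ\tau=(2\sqrt{\alpha'}+o(1))\sqrt{nd}.$$

Since $2n\epsilon=(2\sqrt\alpha+o(1))\sqrt{nd}$, (11) and (S) give $\Delta_n\ge\epsilon$. Thus the lower limit in (a) is at least $m^{-1}\log p\ge-I(\alpha')-\gamma$. Let $\alpha'\downarrow\alpha$ and $\gamma\downarrow0$.

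If $\alpha<1$, take $\alpha'<1$ and choose $m,K$ so that $p\sqrt{\alpha'}>\sqrt\alpha$. Without any conditioning, a fraction $p+o(1)$ of the blocks have $\xi\in A$ and $n'-n=o(\sqrt{nd})$, with probability tending to one. The other blocks have $\phi\ge0$, so again $\Delta_n\ge\epsilon$.

Proof of (b). Use $\mu_M$ from Lemma 4, and put $\xi_i=Z'(1_{Q_i})$. For $\kappa>0$ the compound Poisson formula gives

$$Ee^{\pm\kappa\xi_i}\le\exp\{(n/M)(e^\kappa-1-\kappa)\}.\tag{13}$$

Fix $z>0$. Starting from $Y_0=0$, let $Y_i$ be the point of $[-z/\kappa,z/\kappa]$ nearest to $Y_{i-1}+\xi_i$, and let $r_i=Y_{i-1}+\xi_i-Y_i$ be the overflow. If $g$ has at most $d$ sign changes, summation by parts gives

$$\Big|\sum g_i\xi_i\Big|\le\sum|r_i|+(2d+1)z/\kappa.\tag{14}$$

Put $\lambda=\kappa\tanh z$. A nonzero overflow leaves $Y_i$ at the corresponding endpoint, so convexity of $\log\cosh$ gives

$$e^{\lambda|r_i|}\cosh\kappa Y_i\le\cosh\kappa(Y_{i-1}+\xi_i).$$

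Taking conditional expectations successively and using (13),

$$E\exp\Big(\lambda\sum|r_i|\Big)\le\exp\{n(e^\kappa-1-\kappa)\}.$$

The event $|n'-n|\le2\sqrt n$ has probability at least $3/4$ and is independent of the data. Combining it with Lemma 4, (11), (14) and Markov's inequality, we obtain for all $n$ and $\epsilon$

$$P(\Delta_n\ge\epsilon)\le e^{-d^2}+\tfrac43\exp\big\{n(e^\kappa-1-\kappa)-\lambda(2n\epsilon-2d-3\sqrt n)+(2d+1)z\tanh z\big\}.\tag{15}$$

Take $\kappa=2\epsilon\tanh z$. For fixed $z$, uniformly in $n\ge d/\epsilon^2$, the exponent is

$$-(2-o(1))\,n\epsilon^2\tanh^2z+(2d+1)z\tanh z.$$

Optimizing $z$ gives the stated rate for $\alpha>1$; for $\alpha\le1$ there is nothing to prove. For any fixed $\alpha>1$, the same choice of $z$ makes (15) tend to zero uniformly in $n\ge\alpha d/\epsilon^2$. This bounds $n_c$. ∎

Remark 1. By (8), $I(\alpha)=2\alpha-\log(8e\alpha)+o(1)$ as $\alpha\to\infty$. At high levels the least exceedance probability therefore has exponential order approximately

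$$(8e\,n\epsilon^2/d)^d\,e^{-2n\epsilon^2}.$$

This is the shape of (5), with $d$ in place of $v$ and $K_2=8e$, and also the shape that [19] predicts for rough processes. The expression falls below one at $\alpha\approx1.85$, while the true threshold is $\alpha=1$. Extrapolating a high-level formula thus overstates the sample size even when its constant is exact.

Remark 2. The last condition in (2) can be dropped if $d$ is replaced by $d_1=d-(k-1)N_1$. The first two conditions imply $D/d_1\to1$, and inputs on a coordinate axis reduce the architecture to one with $d_1$ weights. Hence (3) and (4) hold with $d_1$ for every input dimension. The input law used is then atomless but, for $k>1$, has no density on $R^k$.

## 6 A Lower Bound at Fixed Accuracy

Theorem 1 lets $\epsilon$ tend to zero. The next bound involves no limit.

**Theorem 2** *For the architectures of Section 3, every continuous $P$ and every $n$,*

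$$E\Delta_n\ge(1-4D^{-1/3})\sqrt{D/n}-\frac D{2n}.$$

Proof. Divide the range of $t(x)$ into $K$ equal bins and put $\xi_i=Z'(1_{\text{bin }i})$. Let $U_j$ be the largest sum of the $\xi_i$ over a union of at most $j$ intervals of indices.

The nondecreasing sequence $U_j$ is concave. To see this, take optimal sets for $j-1$ and $j+1$. We may assume the latter has exactly $j+1$ runs, since otherwise $U_{j+1}=U_j$. Scanning from left to right, the difference between their numbers of boundaries passed moves in steps of at most one from $0$ to at least $4$. Where it equals $2$ the sets agree in membership. Exchanging their tails there gives two sets with at most $j$ runs each and the same total sum.

For $c\ge0$ put $R(c)=\max_j(U_j-cj)\ge0$. Run the clipping recursion of Section 5 on $[0,c]$, starting at $0$. Among the nonzero overflows, consider a maximal run of positive ones. Take the interval from just after the preceding negative overflow (or from the start) to the end of this run. Its sum is $c$ plus its overflows. These intervals are disjoint, so $\sum r_i^+\le R(c)$. Squaring the recursion and summing gives

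$$\sum\xi_i^2+2\sum Y_{i-1}\xi_i=Y_K^2+2c\sum r_i^++\sum r_i^2.$$

Since $|r_i|\le|\xi_i|$, we have $r_i^2\le|r_i|+(\xi_i^2-|\xi_i|)^+$. Also $\sum|r_i|=2\sum r_i^+-\sum\xi_i+Y_K$. Therefore

$$2(c+1)R(c)\ge G+X_c-c(c+1),\tag{16}$$

where $G=\sum\min(\xi_i^2,|\xi_i|)$ and $X_c=\sum(2Y_{i-1}+1)\xi_i$. The latter is a martingale sum, so $EX_c^2\le(2c+2)^2n$. As $K\to\infty$ the bins separate the sample points and $G\to n'$. Because $G\le n'+n$, it follows that $E|G-n|\to E|n'-n|\le\sqrt n$.

Take $j=D/2$ and $c_*=U_{j+1}-U_j$. Concavity gives $U_j=R(c_*)+c_*j$. If $c_*\ge2\sqrt{n/D}$, then $U_j\ge\sqrt{nD}$. Otherwise round $c_*$ up to a point $c$ of the grid $\{(2i/q)\sqrt{n/D}:1\le i\le q\}$, where $q=\lceil D^{1/3}\rceil$. Use the monotonicity of $R$, (16), and

$$\frac n{2(c+1)}+\frac{cD}2\ge\sqrt{nD}-\frac D2.$$

In either case,

$$U_j\ge\sqrt{nD}-\frac D2-\frac{\sqrt{nD}}q-\sqrt{\frac nD}-\frac{|G-n|}2-\max_c\frac{|X_c|}{2c+2},$$

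where the maximum is over the grid and has expectation at most $\sqrt{qn}$.

The step function equal to $1$ on the optimal union has at most $D$ changes, and $Z'(g)=2U_j-\sum\xi_i$. By (S) and (11), $nE\Delta_n\ge EU_j-\sqrt n/2$. Let $K\to\infty$. Since $D\ge4$, the losses from $\sqrt{nD}-D/2$ total at most $4D^{1/6}\sqrt n$. ∎

For example, if $D\ge10^6$ and $n=80D$, then $E\Delta_n>0.1$ under every continuous distribution.

## 7 Noiseless Labels

Suppose now that $y=\eta(x;w^0)$ for a teacher net $w^0$. For an input law $\mu$, let $a_n(\mu)$ be the minimax expected error: the infimum over learning rules of the supremum over teachers. The rule may know $\mu$ and need not output a net. Let

$$b_n(\mu)=\sup_{w^0}E\sup\{\mathcal E(w):\nu_{\mathcal T}(w)=0\}$$

be the corresponding expected error of the worst net that fits the data.

**Theorem 3** *For wide architectures and $n/d\to\infty$,*

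$$\inf_\mu a_n(\mu)=(1+o(1))\frac d{2n},\qquad\inf_\mu b_n(\mu)=(1+o(1))\frac d{2n}\log\frac nd,$$

*where $\mu$ ranges over atomless laws. Both values are attained asymptotically by $\mu_M$ for any $M\ge n^4$.*

Proof. *Lower bound for $a_n$.* By (S), step functions with $D$ changes may be admitted as teachers. Indeed, changing a teacher on a set of probability $\gamma$ changes any rule's expected error by at most $(n+1)\gamma$.

In the manner of [8], divide $[0,1]$ into $D$ equal cells and place one sign change uniformly and independently in each. The sample points and cell boundaries divide $[0,1]$ into pieces. A piece of length $\ell$ contains a change with probability $D\ell$. Given the data, that change is uniform in the piece, and the least expected error there is $\ell/4$. Now $E\sum\ell^2$ is the probability that two independent uniform points lie in the same piece. Hence

$$a_n\ge\frac D4E\sum\ell^2=\frac D2\int_0^{1/D}(1-Ds)(1-s)^n\,ds\ge\frac D{2(n+1)}\Big(1-\frac D{n+2}\Big).$$

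*Lower bound for $b_n$.* Take a constant teacher. By (S), a net can fit the data while erring on almost all of the $j=D/2$ longest spacings of the sample. The $j$th longest of $n+1$ uniform spacings has mean $(n+1)^{-1}\sum_{i=j}^{n+1}1/i$. Thus

$$b_n\ge\frac j{n+1}\log\frac{n+1}j.$$

*Upper bound for $a_n$.* Under $\mu_M$, choose a uniform variable $t(x)$ that maps $Q_i$ to the $i$th of $M$ equal intervals. Outside a set of probability $d/M$, the teacher is a step function of $t$ with at most $d$ changes. Join the ends of $[0,1]$ to form a circle, and predict by the nearest sample point in $t$.

For step-function labels, an error requires one of at most $d+1$ changes to lie between the test point and its nearest neighbor. By rotation invariance each change does so with probability equal to their mean distance, which is $1/(2n+2)$. Therefore

$$a_n(\mu_M)\le\frac{d+1}{2(n+1)}+\frac{(n+1)d}M.$$

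*Upper bound for $b_n$.* Fix $w^0$. Except with probability $(n^2+nd)/M=o(d/n)$, the sample points occupy distinct cubes and avoid the teacher's exceptional cubes. On this event, if $\nu_{\mathcal T}(w)=0$, the set $S=\{g_w\ne g_{w^0}\}\subset[0,1]$ contains at most $d$ sample points, and $\mathcal E(w)\le|S|+2d/M$.

The set $S$ is a union of at most $d+1$ intervals. Call $0$, $1$ and the changes of $g_{w^0}$ *anchors*. At most $d/2$ of the intervals have no anchor as an endpoint. Suppose $|S|\ge(s+2d+2)/n$ for an integer $s$. We can shrink the intervals so that their lengths are multiples of $1/n$ with total $s/n$, anchored intervals keep an anchor, and the others begin at multiples of $1/n$.

Such a set is specified by at most $d/2$ starting points and, for $d\ge8$, at most $3d$ lengths. There are thus at most $(2en/d)^{d/2}\binom{s+3d}{3d}$ of them. For $s\ge d$, Chernoff's bound shows that each contains at most $d$ sample points with probability at most $e^{-s}(es/d)^d$.

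Take $s=\lceil(1+\gamma)(d/2)\log(n/d)\rceil$ with $\gamma>0$ fixed. The union bound is

$$\exp\{-(\gamma/2-o(1))\,d\log(n/d)\}=o(d/n).$$

So $b_n(\mu_M)\le(s+O(d))/n$, and we let $\gamma\downarrow0$. ∎

## 8 Summary and Conclusions

Under every continuous distribution, a wide network with $d$ weights can imitate all step functions with $(1-o(1))d$ sign changes. Under a suitable smooth density, a tame network can do essentially nothing more. This determines the best-case sample sizes for wide architectures as $\epsilon\to0$:

| Requirement | Distribution-free order | Best continuous case |
|---|---|---|
| Training error uniformly within $\epsilon$ of true error | $v/\epsilon^2$ | $d/\epsilon^2$ |
| Worst net fitting noiseless data has expected error $\epsilon$ | at most $(v/\epsilon)\log(1/\epsilon)$ | $(d/2\epsilon)\log(1/\epsilon)$ |
| Best rule has expected error $\epsilon$ for every teacher | $v/\epsilon$ | $d/(2\epsilon)$ |

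The $d/\epsilon^2$ scale suggested by Turmon and Fine is therefore attainable, and it is the limit of their program for these networks. No continuous distribution, however favorable, gives reliable generalization on asymptotically fewer samples. An explanation of success with smaller samples must use the training procedure, restrictions on the weights, or both.

The results have two main limitations. The densities that attain the bounds come from Ramsey's theorem and are not meant to resemble natural data, which may require more samples. Also, the lower bounds do not cover a single hidden layer and take no credit for input weights. When those weights are a substantial share and the input must have a density, we have only located the best-case sample size between $d_1/\epsilon^2$ and $d/\epsilon^2$.

## References

[1] D. Aldous. *Probability Approximations via the Poisson Clumping Heuristic.* Springer, 1989.

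[2] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, and S. Starchenko. Vapnik-Chervonenkis density in some theories without the independence property, I. *Trans. Amer. Math. Soc.*, 368, 2016.

[3] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.*, 20, 2019.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36, 1989.

[5] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*, 55, 2022.

[6] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge Univ., 1998.

[7] V. Guingona and C. Hill. On Vapnik-Chervonenkis density over indiscernible sequences. *Math. Logic Quart.*, 60, 2014.

[8] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

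[9] G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Trans. Neural Networks*, 14, 2003.

[10] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.*, 54, 1997.

[11] P. Koiran and E. Sontag. Neural networks with quadratic VC dimension. *J. Comput. System Sci.*, 54, 1997.

[12] R. Łochowski and P. Miłoś. On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.*, 123, 2013.

[13] V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. In *NeurIPS*, 2019.

[14] J. Neveu and J. Pitman. Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. In *Séminaire de Probabilités XXIII*, 1989.

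[15] J. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023.

[16] E. Sontag. Shattering all sets of k points in "general position" requires (k−1)/2 parameters. *Neural Computation*, 9, 1997.

[17] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 22, 1994.

[18] H. M. Taylor. A stopped Brownian motion formula. *Ann. Probab.*, 3, 1975.

[19] M. J. Turmon and T. L. Fine. Sample size requirements for feedforward neural networks. Cornell University, 1995.

[20] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[21] V. Vapnik. *Estimation of Dependences Based on Empirical Data.* Springer, 1982.

[22] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

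[23] C. Yun, S. Sra, and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. In *NeurIPS*, 2019.
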